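\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bigO}{\mathrm{O}}
\newcommand{\cS}{{\cal S}}
\newcommand{\cT}{{\cal T}}
\newcommand{\cP}{{\cal P}}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\width}{width}

\newtheorem{Problem}{PROBLEM}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{Computing integer points in convex semi-algebraic sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\cS\subset\R^k$ be a convex set defined by a quantifier-free formula in $s$ polynomials of degree at most $D$, with integer coefficients of bit length at most $\sigma$. Khachiyan and Porkolab proved that if $\cS$ has an integer point, then it has one of bit length $\sigma D^{\bigO(k^4)}$. We lower this bound to $\sigma D^{\bigO(k\min(k,s))}$, and to $\sigma D^{\bigO(k)}$ when $\cS$ is relatively open. The exponent $\bigO(k)$, which we thus reach for relatively open sets and for bounded $s$, is optimal. The same bounds hold for minimizers of a coordinate. Such points are computed in time polynomial in the bound and in $(sk)^k$, and the results extend to mixed-integer problems. We do not know whether the exponent $k^2$ is optimal for arbitrary convex sets. We prove that an exponent $o(k^2)$ would bound continued fractions of algebraic numbers more sharply than Liouville's inequality does.
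\end{abstract}

\noindent{\bf Key-words:} convex semi-algebraic sets, integer programming, semidefinite programming, complexity.

\section{Introduction}

\paragraph*{Motivation and problem statement.}
The existence of integer points in a semi-algebraic set is undecidable in general. It becomes decidable when the set is convex, because the smallest integer point can then be bounded in advance \cite{KP}. This bound governs the cost of the search.

\begin{Problem}\label{pb}
How many digits are needed to write an integer point of a convex semi-algebraic set, and how fast can such a point be found?
\end{Problem}

Suppose that the set lies in $\R^k$ and is described by polynomials of degree $D$ with coefficients of bit length $\sigma$. If it is non-empty, it has a real point of norm $2^{\sigma D^{\bigO(k)}}$. For integer points, the bound of Khachiyan and Porkolab \cite{KP} has $k^4$ in place of $k$. Safey El Din and Zhi \cite{SZ} obtained $k^3$ for rational points. These form a special case of Problem \ref{pb}, since rational points of a convex set correspond to integer points of the cone over it.

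\paragraph*{Main result.}
We obtain the exponent $k^2$ for integer points of all convex sets. We obtain the exponent $k$ of the real problem for relatively open sets and for sets with a bounded number of non-linear constraints. The method also allows continuous variables.

Throughout, $D\geq2$ and the constants in $\bigO(\cdot)$ are absolute. Convexity is a hypothesis on the input and is not tested. Evaluating a Boolean formula on given truth values counts as one operation.

\begin{theorem}\label{thm:main}
Let $\cP=\{h_1,\ldots,h_s\}\subset\Z[Y_1,\ldots,Y_k,X_1,\ldots,X_n]$ consist of polynomials of degree at most $D$ with coefficients of bit length at most $\sigma$, and put $N=k+n$. Let $\cT\subset\R^N$ be defined by a quantifier-free $\cP$-formula $\Phi$, and suppose that its projection $\cS\subset\R^k$ on the $Y$-space is convex. Choose $\mu$ in one of the following ways:
\begin{itemize}
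\item[(a)] $\mu=k$;
\item[(b)] $\mu=1$, if $\cS$ is relatively open (open in its affine hull) or bounded;
\item[(c)] $\mu=q+1$, if $\cT$ is convex and at most $q$ of the $h_i$ have degree larger than $1$.
\end{itemize}
If $\cS\cap\Z^k$ is non-empty, it contains a point of bit length $\sigma D^{\bigO(\mu N)}$. If moreover $Y_k$ is bounded below on $\cS\cap\Z^k$, this point can be chosen to minimize $Y_k$. Given $\Phi$ and $\mu$, one can decide both conditions and compute such a point within
$$\sigma^{\bigO(1)}(sk)^{\bigO(N)}D^{\bigO(\mu N)}$$
bit operations.
\end{theorem}

In case (b), and in case (c) with $q$ bounded, the exponent of $D$ is optimal up to a constant factor (Remark \ref{rem:optimal}). Quantifier elimination extends the theorem to the full setting of \cite{KP}.

\begin{corollary}\label{cor:main}
Let $\cS\subset\R^k$ be a convex set defined by a prenex formula with $\omega$ blocks of $n_1,\ldots,n_\omega$ quantified real variables, involving $s$ polynomials of degree at most $D$ with integer coefficients of bit length at most $\sigma$. The conclusions of Theorem \ref{thm:main} hold with bit length $\sigma D^{k^2\prod_i\bigO(n_i)}$ and with $\sigma^{\bigO(1)}(sD)^{k^2\prod_i\bigO(n_i)}$ bit operations. If $\cS$ is relatively open, the bit length is $\sigma D^{k\prod_i\bigO(n_i)}$.
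\end{corollary}

For arbitrary convex sets we do not settle Problem \ref{pb}: the true exponent lies between $k$ and $k^2$. Our second result shows that this gap contains a question of Diophantine approximation.

\begin{theorem}\label{thm:cf}
Let $\alpha$ be an irrational coordinate of a non-singular real zero of $r$ polynomials in $r$ variables, of degree at most $D$ and with integer coefficients of bit length at most $\sigma$. Let $q_m$ be the denominator of the $m$-th convergent of $\alpha$, with $m\geq1$. There is a convex set in dimension $r+\bigO(m)$ which has integer points, all of which have last coordinate $q_m$. It is defined by non-strict polynomial inequalities of degree at most $2D$ with integer coefficients of bit length $\sigma(rD)^{\bigO(r)}$.
\end{theorem}

Such a number $\alpha$ may have degree $d=D^r$. Liouville's inequality allows $\log q_j$ to be multiplied by about $d$ at each step, hence by about $D^{r^2}$ in $r$ steps. By Theorem \ref{thm:cf} with $m=r$, an exponent $o(k^2)$ for closed convex sets would give $\log q_r\leq\sigma D^{o(r^2)}$, that is, a factor $d^{o(1)}$ per step on average. We know no way to prove such an estimate without the method of Roth \cite{Roth}. Theorem \ref{thm:cf} is an obstacle to improving Theorem \ref{thm:main}(a), not a lower bound.

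\paragraph*{Prior works.}
Lenstra \cite{Len} solved integer linear programs in polynomial time in fixed dimension. Khachiyan and Porkolab \cite{KP} extended this to the sets of Corollary \ref{cor:main}, with bit length $\sigma D^{k^4\prod_i\bigO(n_i)}$ and running time $\sigma^{\bigO(1)}(sD)^{k^4\prod_i\bigO(n_i)}$. To our knowledge these are the best published bounds for general convex sets; see also the survey \cite{Kop}. For rational points, \cite{SZ} gives bit length $\sigma D^{\bigO(k^3)}$, and \cite{GSZ} gives a better algorithm for linear matrix inequalities.

An exponent linear in $k$ was known when every defining polynomial is quasi-convex \cite{BHKMS,Hei,HK}. This hypothesis fails already for the convex region above a branch of a hyperbola. The quasi-convex case falls under Theorem \ref{thm:main}(b), since $h\leq0$ and $h<1$ have the same integer solutions.

We borrow from \cite{KP,SZ} the passage from a linear equation with algebraic coefficients to rational ones. The search procedure of Section \ref{sec:algo} follows Lenstra's scheme, with exact shortest vectors as in \cite{Kan,HK}. We have not tried to reduce its factor $k^{\bigO(k)}$; see \cite{RR,IP} for progress on that factor in integer programming.

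The new part is the bound on the bit length. We read all the linear forms bounded on $\cS$ at once from the difference set $\cS-\cS$, and fix the values of the rational ones. This operation has to be repeated only when it lands in the relative boundary.

\paragraph*{Structure of the paper.}
Section \ref{sec:prelim} collects the tools that we use. Section \ref{sec:size} bounds the bit length. The algorithm is described and proved correct in Section \ref{sec:algo}, and its cost is estimated in Section \ref{sec:complexity}. Section \ref{sec:appl} draws three consequences, and Section \ref{sec:cf} proves Theorem \ref{thm:cf}.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm and $e_1,e_2,\ldots$ for the standard basis. A vector $w$ is identified with the linear form $y\mapsto w\cdot y$. In bounds such as $k^{\bigO(1)}$, the value $k=1$ is to be replaced by $2$.

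The {\em height} of an algebraic number is its absolute logarithmic Weil height. We need the following facts \cite[Chapter 1]{BG}.
\begin{itemize}
\item A root of a non-zero integer polynomial of degree $\delta$ with coefficients of bit length $\lambda$ has height $\bigO(\lambda+\log\delta)$. Conjugate numbers have the same height.
\item A quotient of two determinants of order at most $m$, whose entries have height at most $\lambda$ with $\lambda\geq1$, has height $m^{\bigO(1)}\lambda$.
\item A reduced fraction $a/b$ has height $\log\max(|a|,|b|)$.
\end{itemize}

\subsection{Quantifier elimination over the reals}

\begin{theorem}[{\cite[Theorems 1.3.1 and 1.3.2]{BPR}}]\label{thm:qe}
Consider a prenex formula with $\ell$ free variables and $\omega$ blocks of $n_1,\ldots,n_\omega$ quantified variables, involving $s$ polynomials of degree at most $D$ with integer coefficients of bit length at most $\lambda$. It is equivalent to a quantifier-free formula whose polynomials have degree $D^{\prod_i\bigO(n_i)}$ and integer coefficients of bit length $\lambda D^{(\ell+1)\prod_i\bigO(n_i)}$. This formula, or the truth value when $\ell=0$, is computed within $\lambda^{\bigO(1)}(sD)^{(\ell+1)\prod_i\bigO(n_i)}$ bit operations.
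\end{theorem}

The degree and bit length bounds do not depend on $s$. The sizes of the blocks are multiplied, so we will use formulas with one free variable and only one large block.

\begin{corollary}\label{cor:one}
Let $\Psi$ be a quantifier-free formula in $\bigO(N)$ variables, whose polynomials have degree at most $D$ and integer coefficients of bit length at most $\lambda$.
\begin{enumerate}
\item Let $J\subset\R$ be defined by $\exists Z\,\Psi(\xi,Z)$, or by $\forall U\,\exists Z\,\Psi(\xi,U,Z)$ where $U$ is a single variable. Every boundary point of $J$ is algebraic, of height $\lambda D^{\bigO(N)}$ and of absolute value at most $2^{\lambda D^{\bigO(N)}}$.
\item If $\Psi$ has a real solution, it has one of norm at most $2^{\lambda D^{\bigO(N)}}$.
\end{enumerate}
\end{corollary}

\begin{proof}
A boundary point of $J$ is a root of one of the non-zero polynomials given by Theorem \ref{thm:qe}. This proves the first assertion. The second follows by taking for $J$ the set of $\xi$ such that $\Psi$ has a solution $Z$ with $\|Z\|^2\leq\xi$.
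\end{proof}

\subsection{Linear equations and lattices}

\begin{lemma}\label{lem:conj}
Let $E\subset\R^m$ be spanned by vectors whose coordinates are algebraic of height at most $\lambda$, with $\lambda\geq1$. Then $E^\perp\cap\Q^m$ has a basis of integer vectors of bit length $m^{\bigO(1)}\lambda$.
\end{lemma}

\begin{proof}
Let $E'$ be the span over $\overline\Q$ of all Galois conjugates of the given vectors. A rational vector is orthogonal to $E$ if and only if it is orthogonal to $E'$. The reduced echelon basis of $E'$ is unique, hence fixed by the Galois group, hence rational. By Cramer's rule its entries are quotients of minors of a matrix whose rows are conjugates of the given vectors. They are therefore fractions of bit length $m^{\bigO(1)}\lambda$. We read a basis of the orthogonal space from the echelon form and clear denominators.
\end{proof}

\begin{lemma}\label{lem:param}
There is a polynomial time function {\sf Parametrize} whose input is a system of linear equations in $k$ unknowns with integer coefficients of bit length at most $\lambda$. It either reports that there is no integer solution, or returns an integer vector $y_0$ and an injective integer matrix $M$, of bit length $k^{\bigO(1)}\lambda$, such that the set of integer solutions is $y_0+M\Z^{k'}$. For real $u$, the relation $y=y_0+Mu$ implies $\|u\|\leq2^{k^{\bigO(1)}\lambda}(1+\|y\|)$.
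\end{lemma}

\begin{proof}
The Hermite normal form gives some pair $(y_0,M)$ in polynomial time \cite{KB}. The kernel of the system contains $k'$ independent integer vectors whose non-zero entries are minors up to sign. Hence the columns of $M$ have the required bit length after LLL reduction \cite[Proposition 1.12]{LLL}. Cramer's rule gives a rational solution $y^*$ of bit length $k^{\bigO(1)}\lambda$. Write $y_0-y^*=Mu^*$ and replace $y_0$ by $y_0-M\lfloor u^*\rfloor$. The last assertion is Cramer's rule again.
\end{proof}

For $C\subset\R^k$, put $\width(C,w)=\sup\{w\cdot(y-y'):y,y'\in C\}$. The flatness theorem states that a compact convex body without integer points has width at most $k^{5/2}$ for some $w\in\Z^k\setminus\{0\}$ \cite[Section VII.8]{Bar}. We use it in the following form.

\begin{proposition}\label{prop:flat}
Let $C\subset\R^k$ be convex with non-empty interior. If $\width(C,w)>k^3$ for all $w\in\Z^k\setminus\{0\}$, then $C$ contains an integer point.
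\end{proposition}

\begin{proof}
Take a closed ball in $C$. Its width is at most $k^3$ for only finitely many $w\in\Z^k\setminus\{0\}$. For each of them choose $y,y'\in C$ with $w\cdot(y-y')>k^3$. The flatness theorem applies to the convex hull of the ball and these points.
\end{proof}

Finally, let $Q$ be a positive definite rational quadratic form in $k$ variables. By Minkowski's theorem its minimum on $\Z^k\setminus\{0\}$ is at most $k(\det Q)^{1/k}$. We denote by {\sf ShortestVector} a function returning a minimizer. Its cost is $k^{\bigO(k)}$ times a polynomial in the bit length of $Q$ \cite{Kan}.

\section{Bit length of integer points}\label{sec:size}

In this section $N$ and $D$ are fixed. We say that a set has {\em size} $\lambda$ if it is a coordinate projection of a set defined by a quantifier-free formula in at most $N$ variables, with any number of polynomials of degree at most $D$ and integer coefficients of bit length at most $\lambda$. For a rational affine subspace, size $\lambda$ will mean that it is defined by linear equations with such coefficients. If a set $C$ and a subspace $L$ have size $\lambda$, so does $C\cap L$.

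\subsection{Affine hull and bounded linear forms}

For a linear subspace $E$ of a coordinate space, choose a set $I$ of indices such that the projection $d\mapsto d_I$ is a bijection from $E$ to $\R^I$. The {\em echelon basis} of $E$ consists of the vectors $d^{(i)}\in E$ with $d^{(i)}_I=e_i$, for $i\in I$.

\begin{lemma}\label{lem:hull}
Let $C\subset\R^k$ be a non-empty convex set of size $\lambda$. The rational points of $\aff C$ are the rational solutions of a linear system with integer coefficients of bit length $\lambda D^{\bigO(N)}$.
\end{lemma}

\begin{proof}
By convexity, the linear span of $\{1\}\times C$ is
$$E=\{t(1,y)-t'(1,y') : t,t'\geq0,\ y,y'\in C\}.$$
The entry $d^{(i)}_j$ of its echelon basis is the only real number $\xi$ for which some $d\in E$ has $d_I=e_i$ and $d_j=\xi$. This is an existential condition in $\bigO(N)$ variables, so $d^{(i)}_j$ has height $\lambda D^{\bigO(N)}$ by Corollary \ref{cor:one}.

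The vectors $e_j-\sum_{i\in I}d^{(i)}_je_i$, for $j\notin I$, span $E^\perp$. Lemma \ref{lem:conj} gives a basis of $E\cap\Q^{k+1}$ of bit length $\lambda D^{\bigO(N)}$, and a second application gives equations for this space. It remains to note that $y\in\aff C$ if and only if $(1,y)\in E$.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem:bounded}
Let $C\subset\R^k$ be a non-empty convex set of size $\lambda$. The space of rational linear forms bounded on $C$ has a basis of integer vectors $w$ for which $\|w\|$ and $\sup_{y\in C}|w\cdot y|$ are at most $2^{\lambda D^{\bigO(N)}}$.
\end{lemma}

\begin{proof}
Let $V$ be the space of real linear forms bounded on $C$, and let $W=V^\perp$. The set $K=C-C$ is convex and symmetric, so $0$ lies in its relative interior.

We claim that $W\subset K$. Let $d\in W$. If $2d$ were not in the closure of $K$, some $w$ would satisfy $2w\cdot d>\sup_Kw\geq0$. Then $w$ would belong to $V$ and $w\cdot d$ would vanish, a contradiction. Thus $d$ is the midpoint of $0$ and a point of the closure of $K$, and $d\in K$ by \cite[Theorem 6.1]{Roc}.

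Let $(d^{(i)})_{i\in I}$ be the echelon basis of $W$. We show that $d^{(i)}_j$ is the only real number $\xi$ such that
\begin{equation}\label{eq:slope}
\forall U\in\R\quad\exists\,y,y'\in C\qquad (y-y')_I=Ue_i\ \wedge\ (y-y')_j=U\xi.
\end{equation}
It satisfies (\ref{eq:slope}) because $Ud^{(i)}\in W\subset K$. Conversely, the linear form $d\mapsto d_j-\sum_{l\in I}d_l\,d^{(l)}_j$ vanishes on $W$. It therefore belongs to $V$ and is bounded on $K$. If $\xi$ satisfies (\ref{eq:slope}), this form takes on $K$ all the values $U(\xi-d^{(i)}_j)$, whence $\xi=d^{(i)}_j$.

Formula (\ref{eq:slope}) has one free variable, one universal variable and at most $2N$ existential variables. By Corollary \ref{cor:one}, the $d^{(i)}_j$ have height $\lambda D^{\bigO(N)}$. Lemma \ref{lem:conj} gives a basis of $V\cap\Q^k$ consisting of integer vectors $w$ of bit length $\lambda D^{\bigO(N)}$. For each of them we apply Corollary \ref{cor:one} to the bounded interval $\{w\cdot y:y\in C\}$. This multiplies the bit length by another factor $D^{\bigO(N)}$.
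\end{proof}

Fixing the values of bounded forms at an interior point creates no new bounded form.

\begin{lemma}\label{lem:interior}
Let $C$ be a convex subset of an affine subspace $L'\subset\R^k$, and let $p$ be interior to $C$ in $L'$. Let $w_1,\ldots,w_r$ be bounded on $C$, and put
$$L''=\{y\in L' : w_i\cdot y=w_i\cdot p\ \text{ for }1\leq i\leq r\}.$$
Every linear form bounded on $C\cap L''$ is bounded on $C$.
\end{lemma}

\begin{proof}
Choose a linear complement $F$ of $L''-p$ in $L'-p$, and let $u(y)$ be the component of $y-p$ in $F$. The map $(w_1,\ldots,w_r)$ is injective on $F$, so $u$ is bounded on $C$. Hence there is $\varepsilon>0$ such that $p-\varepsilon u(y)\in C$ for all $y\in C$. The point
$$\frac{\varepsilon y+(p-\varepsilon u(y))}{1+\varepsilon}=p+\frac{\varepsilon}{1+\varepsilon}\,(y-p-u(y))$$
then lies in $C\cap L''$. If $w$ is bounded on $C\cap L''$, it follows that $w\cdot(y-p-u(y))$ is bounded for $y\in C$, and so is $w\cdot y$.
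\end{proof}

\subsection{Terminal subspaces}

Let $C\subset\R^k$ be convex, and let $L$ be a rational affine subspace containing an integer point. We call $L$ {\em terminal} for $C$ if $\aff(C\cap L)=L$ and every rational linear form bounded on $C\cap L$ is constant on $L$.

\begin{lemma}\label{lem:terminal}
If $L$ is terminal for $C$, then $C\cap L$ contains an integer point. If $C$ and $L$ have size $\lambda$, it contains one of bit length $\lambda D^{\bigO(N)}$.
\end{lemma}

\begin{proof}
Write $L\cap\Z^k=y_0+M\Z^{k'}$ as in Lemma \ref{lem:param}. If $k'=0$, take $y_0$. Otherwise replace $C$ by $\{u:y_0+Mu\in C\}$. This substitution, and the return from $u$ to $y$, multiply sizes and bit lengths by at most $D^{\bigO(N)}$. We may thus suppose that $L=\R^k$. Then $C$ has non-empty interior and infinite width for every $w\in\Z^k\setminus\{0\}$. Proposition \ref{prop:flat} proves the first assertion.

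Suppose that $C$ has size $\lambda$. For each $j$ there are $y,y'\in C$ and $t\in\R$ with $t(y-y')=e_j$. By Corollary \ref{cor:one} they can be chosen of norm at most $R_1=2^{\lambda D^{\bigO(N)}}$. Let $C_R$ denote the set of points of $C$ of norm at most $R$. For $R\geq R_1$, this set has non-empty interior and
$$\width(C_R,w)\geq\max_j|w_j|/R_1 .$$
It remains to consider the non-zero integer vectors $w$ with $\max_j|w_j|\leq k^3R_1$. Each of them has bit length $\lambda D^{\bigO(N)}$ and is unbounded on $C$. By Corollary \ref{cor:one} there are $y,y'\in C$ with $w\cdot(y-y')>k^3$, of norm at most $R_2=2^{\lambda D^{\bigO(N)}}$, where $R_2$ does not depend on $w$. Proposition \ref{prop:flat} now applies to $C_R$ with $R=\max(R_1,R_2)$.
\end{proof}

\begin{proposition}\label{prop:chain}
Under the hypotheses of Theorem \ref{thm:main}, let $z\in\cS\cap\Z^k$. There are a convex set $\cS'\subset\cS$ of size $\sigma$ and a rational affine subspace $L$ of size $\sigma D^{\bigO(\mu N)}$ which contains $z$ and is terminal for $\cS'$.
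\end{proposition}

\begin{proof}
In cases (a) and (b), let $\cS'=\cS$. In case (c), choose $x$ with $(z,x)\in\cT$. Add to $\Phi$ the conditions $h_i=0$ for all $h_i$ of degree at most $1$ that vanish at $(z,x)$. The new $\cP$-formula defines a convex set $\cT'$, and we let $\cS'$ be its projection.

Let $L$ be a rational affine subspace of size $\lambda\geq\sigma$ containing $z$. Define
\begin{itemize}
\item $L'$ as the affine span of the rational points of $\aff(\cS'\cap L)$;
\item $L''$ as the set of $y\in L'$ such that $w\cdot y=w\cdot z$ for every rational form $w$ bounded on $\cS'\cap L'$.
\end{itemize}
Then $z\in L''\subset L'\subset L$. By Lemma \ref{lem:hull}, $L'$ has size $\lambda D^{\bigO(N)}$. So does $L''$, because Lemma \ref{lem:bounded} bounds both the forms $w$ and the integers $w\cdot z$. Clearly $L$ is terminal if and only if $L''=L$. We also have the following property.
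\begin{quote}
$(\ast)$ If $L''$ meets the relative interior of $\cS'\cap L$, then $L''$ is terminal.
\end{quote}
Indeed, let $p$ be a common point. Since $L'\subset\aff(\cS'\cap L)$, the point $p$ is interior to $\cS'\cap L'$ in $L'$, and so $\aff(\cS'\cap L'')=L''$. By Lemma \ref{lem:interior}, a rational form bounded on $\cS'\cap L''$ is bounded on $\cS'\cap L'$. It is then constant on $L''$ by definition.

Put $L_0=\R^k$ and $L_{i+1}=L_i''$. The subspace $L_\mu$ has size $\sigma D^{\bigO(\mu N)}$, and we show that it is terminal.

{\em Case (a).} The dimension of $L_i$ decreases strictly until $L_i$ is terminal, after which the sequence is constant. The subspace $\{z\}$ is terminal. Hence $L_k$ is terminal.

{\em Case (b).} If $\cS$ is relatively open, then $z$ is in its relative interior and $L_1$ is terminal by $(\ast)$. If $\cS$ is bounded, then $L_1=\{z\}$.

{\em Case (c).} Let $\cT_i=\cT'\cap(L_i\times\R^n)$. Let $\cP_i$ be the set of polynomials of $\cP$ that vanish on $\cT_i$. Since $\cT_i$ is convex, they vanish on $\aff\cT_i$. Suppose that $L_{i+1}$ is not terminal. The relative interior of $\cT_i$ projects onto that of $\cS'\cap L_i$ \cite[Theorem 6.6]{Roc}. By $(\ast)$, it does not meet $\cT_{i+1}$.

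Now consider a point of $\cT_i$ at which no polynomial of $\cP\setminus\cP_i$ vanishes. The signs of all polynomials of $\cP$ are constant near this point in $\aff\cT_i$, so the point is in the relative interior of $\cT_i$. It follows that the product of the polynomials of $\cP\setminus\cP_i$ vanishes on $\cT_{i+1}$, hence on its affine hull. One factor then vanishes there identically, and $\cP_{i+1}$ is strictly larger than $\cP_i$.

Every polynomial of $\cP_i$ vanishes at $(z,x)$, so those of degree at most $1$ already belong to $\cP_0$. The sets $\cP_i$ can therefore grow at most $q$ times, and $L_{q+1}$ is terminal.
\end{proof}

We can now prove the first part of Theorem \ref{thm:main}. Note that adding a strict linear inequality in $Y$ to $\Phi$ preserves each of the hypotheses (a), (b) and (c), with the same $\mu$.

\begin{proposition}\label{prop:size}
There is an absolute integer constant $c$ with the following property. Under the hypotheses of Theorem \ref{thm:main}, if $\cS\cap\Z^k$ is non-empty, it contains a point of norm at most $2^{\sigma D^{c\mu N}}$. If $Y_k$ is bounded below on $\cS\cap\Z^k$, some minimizer satisfies this bound.
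\end{proposition}

\begin{proof}
Proposition \ref{prop:chain} and Lemma \ref{lem:terminal} give $z'\in\cS\cap\Z^k$ of bit length $\sigma D^{\bigO(\mu N)}$. Suppose that a minimizer $z$ exists, and put $b=z'_k+1$. We apply Proposition \ref{prop:chain} to $z$ and $\cS\cap\{Y_k<b\}$. The resulting $\cS'$ and $L$ again have size $\sigma D^{\bigO(\mu N)}$. Put $C=\cS'\cap L$.

Suppose that $Y_k$ is not constant on $L$. It is then unbounded on $C$, and it is smaller than $b$ there. Choose $y\in C$ with $y_k<2z_k-b$. The convex set $(C+y)/2$ is contained in $C$ and has the same affine hull and the same bounded forms. Thus $L$ is terminal for it, and it contains an integer point by Lemma \ref{lem:terminal}. The last coordinate of this point is smaller than $z_k$, a contradiction.

Hence $Y_k=z_k$ on $L$, and the point of $C$ given by the second assertion of Lemma \ref{lem:terminal} is a minimizer.
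\end{proof}

\begin{remark}\label{rem:optimal}
The inequalities $Z_1>2^{\sigma-1}$ and $Z_{i+1}>Z_i^D$, for $1\leq i<N$, define an open convex set on which $\log_2Z_N>(\sigma-1)D^{N-1}$. For $d\geq2$, the single inequality
$$(Z_1-2^\tau)^2+\sum_{i<N}(Z_{i+1}-Z_i^d)^2\leq0,$$
of degree $2d$, defines one integer point, and $\log_2Z_N=\tau d^{N-1}$ at this point. Take the last $k$ variables as $Y$. The exponent $\bigO(N)$ is then optimal for open sets, and, when $D\geq4$, for bounded sets and for $q=1$.
\end{remark}

\section{Algorithm and correctness}\label{sec:algo}

\subsection{Description of the algorithm}

By Proposition \ref{prop:size}, it suffices to search a box $[-R,R]^k$. The search is recursive, and we must keep bit lengths from being multiplied by $D^{\bigO(N)}$ at each level. For this purpose all computed points lie on a grid depending only on $k$ and $R$.

Let $R$ and $1/\varepsilon$ be positive integers. A {\em cell} is a cube $\varepsilon(v+[0,1]^k)$ contained in $[-R,R]^k$, with $v\in\Z^k$. The function {\sf FindCell} takes a subset of $[-R,R]^k$ defined by an existential formula. It returns a cell meeting this set, or reports that the set is empty. It works by bisection, with $\bigO(k\log(2R/\varepsilon))$ calls to the decision procedure of Theorem \ref{thm:qe}.

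Given affinely independent points $x_0,\ldots,x_k$, we denote by $A$ the matrix with rows $x_i-x_0$, for $1\leq i\leq k$. We define affine functions $\beta_1,\ldots,\beta_k$ by $y-x_0=\sum_i\beta_i(y)(x_i-x_0)$.

The first routine takes an integer $R\geq2$ and an existential formula defining a convex set $C\subset[-R,R]^k$.

\medskip\noindent{\sf HasIntegerPoint}($C,k,R$).
\begin{enumerate}
\item If $C$ is empty, return false. If $k=0$, return true.
\item Let $\eta=(3kR)^{-k}$ and $\varepsilon=\eta/(4k)$.
\item Let $x_0+[0,\varepsilon]^k={\sf FindCell}(C)$, and let $x_i=x_0+\varepsilon e_i$ for $1\leq i\leq k$.
\item\label{st:loop} While ${\sf FindCell}(C\cap\{\pm\beta_i\geq2\})$ returns a cell for some $i$ and some sign, replace $x_i$ by a vertex of this cell at which $\pm\beta_i$ is maximal, and update $A$ and the $\beta_j$.
\item\label{st:svp} Let $Q(v)=\|Av\|^2+\eta^2\|v\|^2$ and $w={\sf ShortestVector}(Q)$.
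\item\label{st:wide} If $Q(w)>8k^7$, return true.
\item\label{st:branch} For each integer $b$ with $|b-w\cdot x_0|\leq6k^4$ such that $w\cdot Y=b$ has an integer solution:
\begin{enumerate}
\item let $(y_0,M)={\sf Parametrize}(w\cdot Y=b)$;
\item let $C'=\{u\in\R^{k-1}:y_0+Mu\in C\}$, and let $R'\geq2$ be an integer bound for $C'$ given by Lemma \ref{lem:param};
\item if ${\sf HasIntegerPoint}(C',k-1,R')$ is true, return true.
\end{enumerate}
\item Return false.
\end{enumerate}

The main routine uses the constant $c$ of Proposition \ref{prop:size}.

\medskip\noindent{\sf FindIntegerPoint}($\Phi,\mu$).
\begin{enumerate}
\item Let $R=2^{\sigma D^{c\mu N}}$ and $\tilde R=2^{2\sigma D^{2c\mu N}}$.
\item If ${\sf HasIntegerPoint}(\cS\cap[-R,R]^k,k,R)$ is false, return ``empty''.
\item By bisection with {\sf HasIntegerPoint}, find the least value of $Y_k$ on $\cS\cap[-R,R]^k\cap\Z^k$. Fix it, and treat $Y_{k-1},\ldots,Y_1$ in turn in the same way. Let $z$ be the resulting point.
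\item If ${\sf HasIntegerPoint}(\cS\cap\{Y_k<-R\}\cap[-\tilde R,\tilde R]^k,k,\tilde R)$ is true, return $z$ and ``unbounded''. Otherwise return $z$ and ``optimal''.
\end{enumerate}

\subsection{Proof of correctness}

\begin{proposition}\label{prop:has}
{\sf HasIntegerPoint} terminates, and returns true if and only if $C\cap\Z^k\neq\emptyset$. The loop of Step (\ref{st:loop}) is executed $k^{\bigO(1)}\log R$ times.
\end{proposition}

\begin{proof}
We use induction on $k$, the case $k=0$ being clear. The entries of $A$ are at most $2R$ in absolute value, so its operator norm is at most $2kR$. Initially $|\det A|=\varepsilon^k$, and each pass through Step (\ref{st:loop}) at least doubles it. This bounds the number of passes. When the loop ends, $|\beta_i|<2$ on $C$ for all $i$.

\paragraph*{The case $Q(w)>8k^7$.}
Minkowski's theorem gives $\det Q\geq1$. The eigenvalues of $Q$ are at most $(3kR)^2$, so the smallest one is at least $(3kR)^{-2(k-1)}\geq2\eta^2$. Thus, for all $v\in\R^k$,
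$$\|Av\|\geq\eta\|v\|\qquad\text{and}\qquad\|Av\|^2\geq Q(v)/2.$$
Each $x_i$ is a vertex of a cell containing a point $y_i\in C$. Hence
$$\width(C,v)\geq\max_i|v\cdot(y_i-y_0)|\geq\frac{\|Av\|}{\sqrt k}-2\varepsilon\sqrt k\,\|v\|\geq\frac{\|Av\|}{2\sqrt k}\geq\sqrt{\frac{Q(v)}{8k}}.$$
The right-hand side is positive for every real $v\neq0$, so $C$ has non-empty interior. It exceeds $k^3$ for every integer $v\neq0$. By Proposition \ref{prop:flat}, the answer of Step (\ref{st:wide}) is correct.

\paragraph*{The case $Q(w)\leq8k^7$.}
For $y\in C$ we have
$$|w\cdot(y-x_0)|=\Big|\sum_i\beta_i(y)(Aw)_i\Big|\leq2\sqrt k\,\|Aw\|\leq6k^4.$$
Every integer point of $C$ therefore lies on one of the hyperplanes of Step (\ref{st:branch}). Each set $C'$ is convex, and its integer points correspond to those of $C$ on that hyperplane. The induction hypothesis concludes the proof.
\end{proof}

\begin{proposition}
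Under the hypotheses of Theorem \ref{thm:main}, the output of {\sf FindIntegerPoint} is correct.
\end{proposition}

\begin{proof}
By Proposition \ref{prop:size}, ``empty'' is returned exactly when $\cS\cap\Z^k=\emptyset$. If $Y_k$ has a minimum on $\cS\cap\Z^k$, it is attained in $[-R,R]^k$. Then $z$ is a minimizer and the last test fails. If $Y_k$ is unbounded below, the set $\cS\cap\{Y_k<-R\}$ has an integer point. Its description has coefficients of bit length at most $2\sigma D^{c\mu N}$. By Proposition \ref{prop:size} it has an integer point in $[-\tilde R,\tilde R]^k$, and the last test succeeds.
\end{proof}

\section{Complexity}\label{sec:complexity}

\begin{proposition}\label{prop:cost}
Suppose that $C$ is described by $s$ polynomials in $N$ variables, of degree at most $D$ and with integer coefficients of bit length at most $\sigma$. Then ${\sf HasIntegerPoint}(C,k,R)$ runs within $(\sigma+\log R)^{\bigO(1)}(skD)^{\bigO(N)}$ bit operations.
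\end{proposition}

\begin{proof}
Put $\rho=\log_2R$, and consider one call without its recursive calls. The points $x_i$ belong to $\varepsilon\Z^k\cap[-R,R]^k$. Thus $A$, $Q$ and the $\beta_i$ have bit length $k^{\bigO(1)}\rho$ throughout the loop.

By Proposition \ref{prop:has}, the decision procedure is called $(k\rho)^{\bigO(1)}$ times. Each input is an existential sentence in at most $N$ variables, with $s+\bigO(k)$ polynomials of degree at most $D$ and coefficients of bit length at most $\sigma+k^{\bigO(1)}\rho$. By Theorem \ref{thm:qe}, these calls cost $(\sigma+\rho)^{\bigO(1)}(skD)^{\bigO(N)}$ in total. This also bounds the cost of Step (\ref{st:svp}) and of the substitutions in Step (\ref{st:branch}).

When Step (\ref{st:branch}) is reached, $\eta^2\|w\|^2\leq8k^7$. Hence $w$, $b$, $y_0$, $M$ and $R'$ have bit length $k^{\bigO(1)}\rho$, however thin $C$ may be. The substitution increases neither the number of polynomials nor their degrees. It adds at most $(kND)^{\bigO(1)}\rho$ to the bit length of their coefficients.

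The recursion has depth at most $k$. At every level, the radius therefore has bit length at most $k^{\bigO(k)}\rho$, and the coefficients have bit length at most $\sigma+(ND)^{\bigO(1)}k^{\bigO(k)}\rho$. Each call makes at most $12k^4+1$ recursive calls, so there are $k^{\bigO(k)}$ calls in all. Since $k\leq N$, the bound follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The bit length is bounded in Proposition \ref{prop:size}. {\sf FindIntegerPoint} makes $\bigO(k\log R)$ calls to {\sf HasIntegerPoint}. Each involves $s+\bigO(k)$ polynomials, with coefficients and radius of bit length $\sigma D^{\bigO(\mu N)}$. Proposition \ref{prop:cost} gives the announced cost.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
Theorem \ref{thm:qe} yields a quantifier-free description of $\cS$ of length $(sD)^{k\prod_i\bigO(n_i)}$, not counting the digits of the coefficients. Its polynomials have degree $D^{\prod_i\bigO(n_i)}$ and coefficients of bit length $\sigma D^{k\prod_i\bigO(n_i)}$. We apply Theorem \ref{thm:main} with $n=0$, in case (a) or (b).
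\end{proof}

\section{Semidefinite programs, approximate and rational points}\label{sec:appl}

Let $M_0,\ldots,M_N$ be symmetric integer matrices of order $m\geq2$, with entries of bit length at most $\tau$. Consider the mixed-integer semidefinite constraint
\begin{equation}\label{eq:lmi}
M_0+\sum_{i=1}^kY_iM_i+\sum_{j=1}^nX_jM_{k+j}\succeq0,\qquad Y\in\Z^k,\ X\in\R^n.
\end{equation}

\begin{corollary}
If (\ref{eq:lmi}) is feasible, it has a solution in which $Y$ has bit length $\tau m^{\bigO(N\min(k,m))}$. Feasibility is decided, and such a $Y$ is found, within $\tau^{\bigO(1)}k^{\bigO(N)}m^{\bigO(N\min(k,m))}$ bit operations.
\end{corollary}

\begin{proof}
A symmetric matrix is positive semidefinite if and only if, for $1\leq j\leq m$, the sum of its principal minors of order $j$ is non-negative. These $m$ polynomials have degree at most $m$ and coefficients of bit length $\bigO(m(\tau+\log(mN)))$. The first one is linear. We apply Theorem \ref{thm:main}(a), or (c) with $q=m-1$.
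\end{proof}

The exponent $\bigO(N)$ holds for every convex set if a small error is tolerated.

\begin{corollary}
Let $\cS$ be any convex set as in Theorem \ref{thm:main}. Within $\sigma^{\bigO(1)}(skD)^{\bigO(N)}$ bit operations, one can decide whether some integer point is at distance less than $2^{-\sigma}$ from $\cS$, and if so compute one of bit length $\sigma D^{\bigO(N)}$.
\end{corollary}

\begin{proof}
The set $\{y:\exists\,y'\in\cS,\ 4^\sigma\|y-y'\|^2<1\}$ is open and convex, and it is described with $N+k$ variables. We apply Theorem \ref{thm:main}(b).
\end{proof}

\begin{remark}
Suppose that $n=0$. The cone $\{(t,y):t>0,\ y/t\in\cS\}$ is convex and is described by $t$ and the homogenized polynomials $h_i$. Its integer points give the rational points of $\cS$. Theorem \ref{thm:main} therefore implies the main theorem of \cite{SZ}, with $k^2$ in place of $k^3$.
\end{remark}

\section{Continued fractions of algebraic numbers}\label{sec:cf}

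We now prove Theorem \ref{thm:cf}. After adding one variable and one quadratic equation, we have polynomials $f_1,\ldots,f_{r+1}$ with a non-singular zero $a\in\R^{r+1}$ such that $a_1=\alpha$ and $a_2=\alpha^2$. Put $g=\sum_if_i^2$.

The first lemma shows that a single group of $r+2$ integer variables can express any number of linear inequalities with coefficients $1,a_1,\ldots,a_{r+1}$.

\begin{lemma}\label{lem:oracle}
There are a closed box $B$ with rational vertices and a positive integer $\Gamma$, of bit length $\sigma(rD)^{\bigO(r)}$, with the following properties. For $(\tau,t)$ in the polyhedron $\Omega=\{(\tau,t):\tau\geq1,\ t\in\tau B\}$ and $\gamma\in\R^{r+1}$, put
$$\varphi(\gamma,\tau,t)=\frac{2\gamma\cdot t+\|\gamma\|^2}{\tau}+\Gamma\,\tau\,g(t/\tau).$$
Then $\varphi$ is convex and $\varphi\geq2\gamma\cdot a$. If $\tau\to\infty$ and $t=\lfloor\tau a\rfloor$, then $(\tau,t)$ eventually lies in $\Omega$, and $\varphi(\gamma,\tau,t)\to2\gamma\cdot a$ for each fixed $\gamma$.
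\end{lemma}

\begin{proof}
Let $J$ be the Jacobian matrix of the $f_i$. They have finitely many non-singular real zeros. We apply Corollary \ref{cor:one}, with degree $\bigO(rD)$, to the values taken at these zeros by each coordinate and by $1/\det J$. This bounds $\|a\|$ and $\|J(a)^{-1}\|$ by an integer $H$ of bit length $\sigma(rD)^{\bigO(r)}$.

The Hessian of $g$ at $a$ is $2J(a)^TJ(a)\succeq2H^{-2}\,\mathrm{Id}$. Within distance $1$ of $a$, the third derivatives of $g$ are at most $2^{\sigma(rD)^{\bigO(r)}}$. So the Hessian is $\succeq H^{-2}\,\mathrm{Id}$ on a box $B$ of the required bit length that contains $a$ in its interior. With $\Gamma=2H^2$, the function $G(x)=\Gamma g(x)-\|x-a\|^2$ is convex on $B$. It vanishes at $a$ together with its gradient, so it is non-negative on $B$. Now
$$\varphi(\gamma,\tau,t)=2\gamma\cdot a+\frac{\|\gamma+t-\tau a\|^2}{\tau}+\tau\,G(t/\tau).$$
The last two terms are non-negative. They are convex, being perspectives of convex functions composed with linear maps. When $t-\tau a$ stays bounded, they tend to $0$ as $\tau\to\infty$.
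\end{proof}

Let $c_0,c_1,c_2$ be affine functions, with integer coefficients, of some further variables. We say that we {\em impose} $c_0+c_1\alpha+c_2\alpha^2\leq0$ when we add the constraint
$$2c_0+\varphi\big((c_1,c_2,0,\ldots,0),\tau,t\big)\leq0.$$
This constraint is convex for $(\tau,t)\in\Omega$. Multiplied by $\tau^{2D-1}$, it is polynomial of degree at most $2D$. It implies $c_0+c_1\alpha+c_2\alpha^2\leq0$. Conversely, if finitely many such inequalities hold strictly, then one integer point $(\tau,t)\in\Omega$ satisfies all the corresponding constraints.

The second ingredient is a standard property of moment matrices.

\begin{lemma}\label{lem:product}
Suppose that $v=u^2$. Then
$$\begin{pmatrix}1&u&x\\u&v&x'\\x&x'&\kappa\end{pmatrix}\succeq0$$
implies $x'=ux$. It holds when $x'=ux$ and $\kappa=x^2$.
\end{lemma}

\begin{proof}
The quadratic form vanishes at $(u,-1,0)$. If it is positive semidefinite, this vector is in its kernel, whence $x'=ux$. In the second case the matrix is $(1,u,x)^T(1,u,x)$.
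\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cf}]
Put $(p_{-2},q_{-2})=(0,1)$ and $(p_{-1},q_{-1})=(1,0)$. The partial quotients $b_i$ and the convergents $p_i/q_i$ of $\alpha$ satisfy
$$b_i=\left\lfloor\frac{p_{i-2}-\alpha q_{i-2}}{\alpha q_{i-1}-p_{i-1}}\right\rfloor,\qquad p_i=b_ip_{i-1}+p_{i-2},\qquad q_i=b_iq_{i-1}+q_{i-2}.$$
List $b_0,p_0,q_0,\ldots,b_m,p_m,q_m$ as $x_1,\ldots,x_{3m+3}$. The floor of an irrational number $\xi$ is the integer nearest to $\xi-1/2$. Thus for each $j$,
$$|x_j-A_j/B_j|<1/2,$$
where $A_j$ and $B_j\neq0$ are the values of integer polynomials in $\alpha,x_1,\ldots,x_{j-1}$, of degree at most $1$ in $\alpha$. The degrees, the coefficients and the numbers of terms of these polynomials are bounded by an absolute constant.

We start with the variables $(\tau,t)\in\Omega$. For each $j$ we add variables $u_j,v_j$ and the constraint $v_j\geq u_j^2$. Consider the expression
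\begin{equation}\label{eq:cap}
4B_j^2v_j-8A_jB_ju_j+4A_j^2-B_j^2=4B_j^2\left((v_j-u_j^2)+\Big(u_j-\frac{A_j}{B_j}\Big)^2-\frac14\right),
\end{equation}
in which $x_i$ is replaced by $u_i$ for $i<j$. The left-hand side has the form $c_0+c_1\alpha+c_2\alpha^2$. Each $c_l$ is an integer combination of $\bigO(1)$ terms, obtained from $1$, $u_j$ or $v_j$ by $\bigO(1)$ multiplications by variables $u_i$ with $i<j$.

For each of these multiplications we add new variables $x',\kappa$ and the constraint of Lemma \ref{lem:product} with $(u,v)=(u_i,v_i)$, written by means of its principal minors. We use $x'$ in place of the product. The $c_l$ then become affine functions, and we impose $c_0+c_1\alpha+c_2\alpha^2\leq0$. The resulting set is convex and has $r+\bigO(m)$ variables. Its description has the announced degree and bit length.

Consider an integer point of this set. We show by induction that $u_j=x_j$ and $v_j=x_j^2$. If this holds for all $i<j$, Lemma \ref{lem:product} shows that the products used at step $j$ have their intended values. Hence (\ref{eq:cap}) is non-positive. The non-negative integer $v_j-u_j^2$ is then at most $1/4$, so it is zero. Moreover $|u_j-A_j/B_j|\leq1/2$, which forces $u_j=x_j$.

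Conversely, set $u_j=x_j$ and $v_j=x_j^2$, and give each pair $x',\kappa$ the integer values of Lemma \ref{lem:product}. All the expressions (\ref{eq:cap}) are then negative, so a suitable integer point $(\tau,t)$ completes these values to an integer point of the set. We take $u_{3m+3}$, which equals $q_m$, as the last coordinate.
\end{proof}

\end{document}
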